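\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cP}{\mathfrak P}
\newcommand{\cM}{\mathfrak M}
\newcommand{\Mmin}{\mathfrak M_{\min}}
\newcommand{\Mmax}{\mathfrak M_{\max}}
\newcommand{\R}{\mathcal R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\bbr}{\mathbb R}
\newcommand{\bbe}{\mathbb E}
\newcommand{\avr}{{\sf AV@R}}
\newcommand{\TV}{{\sf TV}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\esssup}{ess\,sup}

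\begin{document}

\title{\bf Risk Measures with Exactly One Closed Kusuoka Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A law invariant coherent risk measure on the standard nonatomic probability space has a smallest and a largest closed Kusuoka set. We ask when the two coincide. Call a risk measure smooth if its restrictions to finitely many equally likely scenarios are differentiable wherever they lie below the worst case. We prove that a smooth risk measure has exactly one closed Kusuoka set iff it dominates no worst case expectation over a total variation ball. The latter condition always holds for real valued risk measures on $L_p$, $p<\infty$.

On these spaces, and without smoothness, we show that the closed Kusuoka sets of a risk measure are precisely the limits of the minimal sets of approximating risk measures. Uniqueness is therefore equivalent to stability of the minimal set. It holds for all risk measures outside a $\sigma$-porous set. Finally we determine the minimal Kusuoka sets of the $\phi$-divergence risk measures with $\phi$ finite on $(0,\infty)$.
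\end{abstract}

\section{Introduction}

By a theorem of Kusuoka \cite{Kus}, a law invariant coherent risk measure on a nonatomic space is a supremum of mixtures of Average Values-at-Risk. Different sets of mixing measures can produce the same risk measure (cf.~\cite{PR}). Shapiro \cite{Sha} proved that a spectral risk measure determines its mixing measure. Pichler and Shapiro \cite{PS} proved that on $L_p$, $p<\infty$, there is always a smallest closed set of mixing measures. There is clearly a largest one as well. We ask when these two sets are equal, that is, when the representation is unique without any requirement of minimality. Among spectral risk measures this happens only for the expectation, so it may look like a degenerate case. It turns out to be the typical one.

\medskip
We work on $\Omega=[0,1)$ with Lebesgue measure $P$. For $p\in[1,\infty]$ let $\R_p$ be the set of functionals $\rho:L_p\to\bbr$ which are \emph{law invariant} (they depend only on the distribution) and \emph{coherent} in the sense of \cite{ADEH} (monotone, convex, positively homogeneous, and $\rho(Z+a)=\rho(Z)+a$ for $a\in\bbr$). With $F_Z^{-1}$ the right continuous quantile function, put
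\[
\avr_\alpha(Z):=\frac1{1-\alpha}\int_\alpha^1F_Z^{-1}(u)\,du\quad(0\le\alpha<1),\qquad \avr_1(Z):=\esssup Z .
\]
Let $\cP$ be the compact space of all probability measures on $[0,1]$ with the weak topology, and let $\rho_\mu:=\int\avr_\alpha\,d\mu(\alpha)$ for $\mu\in\cP$. A set $\cM\subset\cP$ is a \emph{Kusuoka set} of $\rho$ if
\begin{equation}\label{kus}
\rho(Z)=\sup_{\mu\in\cM}\rho_\mu(Z),\qquad Z\in L_\infty .
\end{equation}
Every $\rho\in\R_\infty$ has a Kusuoka set \cite{Kus,JST}. For bounded $Z$ the map $\mu\mapsto\rho_\mu(Z)$ is continuous, so a set and its closure represent the same risk measure. This is why uniqueness is asked among closed sets.

For $p<\infty$ every $\rho\in\R_p$ is Lipschitz continuous on $L_p$ \cite{RS}, and by restriction we regard $\R_p$ as a subset of $\R_\infty$. If $\rho_\mu\le\rho$ on $L_\infty$, then $\rho_\mu$ inherits the Lipschitz bound and $\mu(\{1\})=0$. Hence \eqref{kus} extends to $L_p$, and our Kusuoka sets are those of \cite{PS}.

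\medskip
Our main result is that the minimal Kusuoka set of a smooth risk measure, other than the essential supremum, is the topological boundary of the maximal one (Theorem~\ref{th:bd}). For $p<\infty$ this boundary is the whole maximal set. In particular the two main examples of \cite{PS}, the higher order measures and the semideviations of order $p>1$, have only one closed Kusuoka set. For $p<\infty$ we also characterize uniqueness without smoothness (Theorem~\ref{th:char}) and show that it is generic (Theorem~\ref{th:gen}).

Kusuoka sets of particular risk measures were computed in \cite{DPR,Del,PS}, and a related transport representation is studied in \cite{BBP}. We are not aware of earlier work on the question considered here. Its geometric background is classical. Poulsen \cite{Pou} constructed compact convex sets with dense extreme points, Klee \cite{Klee} showed that they are typical in infinite dimensions, and Zamfirescu \cite{Zam} used porosity to sharpen genericity results for convex bodies. Density of extreme points in the dual set of $\rho$ does not decide our question, however. For $0<\alpha<1$ the exposed densities of $\avr_\alpha$ are weakly$^*$ dense in its dual set, while its minimal Kusuoka set is one point. Spectral functions are monotone and cannot oscillate, and our proofs rely on concentration in the tails instead.

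\medskip
Section~\ref{sec:min} collects the tools. Section~\ref{sec:smooth} treats smooth risk measures and the reduction of Kusuoka sets by first order dominance. Perturbations are studied in Section~\ref{sec:stab} and examples in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes.

\section{Minimal and maximal Kusuoka sets}\label{sec:min}

Throughout, $\rho\in\R_\infty$. The largest Kusuoka set of $\rho$ is
\[
\Mmax=\Mmax(\rho):=\{\mu\in\cP:\rho_\mu\le\rho\}.
\]
It is convex and compact, and it contains $\delta_0$.

Let $\Q$ be the cone of bounded, nondecreasing, right continuous functions on $[0,1)$. By law invariance it suffices to check \eqref{kus} on $\Q$. To $\mu\in\cP$ we attach its spectral function and its distortion function,
\[
\sigma_\mu(u):=\int_{[0,u]}\frac{d\mu(\alpha)}{1-\alpha}\quad(0\le u<1),\qquad
g_\mu(t):=1-\int_0^{1-t}\sigma_\mu(u)\,du\quad(0<t\le1).
\]
It is well known that $\mu\mapsto g_\mu$ is a bijection from $\cP$ onto the concave nondecreasing functions $g:(0,1]\to[0,1]$ with $g(1)=1$ (cf.~\cite[Section 4.6]{FS}). For $f\in\Q-\Q$ put
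\begin{equation}\label{pair}
\lan\mu,f\ran:=\int_0^1\sigma_\mu f\,du+\mu(\{1\})f(1^-)=f(0)+\int_{(0,1)}g_\mu(1-u)\,df(u).
\end{equation}
This is linear in $f$, and $\lan\mu,Y\ran=\rho_\mu(Y)$ for $Y\in\Q$. In particular $g_\mu\le g_\nu$ iff $\rho_\mu\le\rho_\nu$. The function $g_\mu(t)-t$ is concave and nonnegative, and it vanishes identically only for $\mu=\delta_0$. So if $\rho\ne\bbe$, there are $\mu_0\in\Mmax$ and $\gamma\in(0,1]$ with
\begin{equation}\label{gamma}
g_{\mu_0}(t)\ge t+\gamma\, t(1-t),\qquad 0<t\le1 .
\end{equation}

Let $\iota(u):=u$, and let $\cH$ be the set of $1$-Lipschitz functions $H$ on $[0,1)$ with $H(0)=0$. We metrize $\cP$ by
\[
D(\mu,\nu):=\int_0^1|g_\mu-g_\nu|\,dt=\sup_{H\in\cH}\big(\lan\mu,H\ran-\lan\nu,H\ran\big).
\]
Being a continuous metric on a compact space, $D$ induces the weak topology. Note that $D((1-s)\mu+s\nu,\mu)=sD(\nu,\mu)\le s/2$. If $\mu_k\to\mu$, then by concavity of the distortion functions $\sigma_{\mu_k}\to\sigma_\mu$ at every continuity point of $\sigma_\mu$ in $(0,1)$.

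For $p<\infty$ the next statement is the main theorem of \cite{PS}. We need it for $p=\infty$ too, so we include the proof. It follows the idea of \cite{PS} and uses the theorem of Mazur \cite{Maz}: a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense set. We call $\mu\in\Mmax$ \emph{exposed} if, for some $Y\in\Q$, it is the only maximizer of $\lan\cdot,Y\ran$ over $\Mmax$.

\begin{proposition}\label{pr:min}
The closure $\Mmin=\Mmin(\rho)$ of the set of exposed measures is a Kusuoka set, and it is contained in every closed Kusuoka set.
\end{proposition}

\begin{proof}
The supremum in \eqref{kus} is attained on closed sets, which gives the second assertion. For the first, fix $Y\in\Q$ and $\tau>0$. The function $f\mapsto\max_{\mu\in\Mmax}\lan\mu,Y+\tau\iota+f\ran$ is convex and continuous on $C^1[0,1]$. Hence it is G\^ateaux differentiable at some $f$ with $|f|,|f'|\le\tau$. Then $Y+\tau\iota+f\in\Q$. Every maximizer $\mu$ defines a subgradient, and by \eqref{pair} this subgradient determines $\mu$. So the maximizer is exposed, and it satisfies $\lan\mu,Y\ran\ge\rho(Y)-4\tau$.
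\end{proof}

Thus $\rho$ has exactly one closed Kusuoka set iff $\Mmin=\Mmax$.

The following observation locates points of $\Mmin$. Let $Y\in\Q$, $\tau>0$ and $W:=Y+\tau\iota$. Choose $\kappa\in\Mmin$ with $\lan\kappa,W\ran=\rho(W)$. Since $W+\tau H\in\Q$ for $H\in\cH$,
\begin{equation}\label{incr}
\tau\lan\kappa,H\ran\le\rho(W+\tau H)-\rho(W),\qquad H\in\cH .
\end{equation}
As a first application we describe $\Mmin$ in terms of $\rho$ alone. It consists of the limiting prices of adding a comonotone risk to an existing position.

\begin{proposition}\label{pr:incr}
A measure $\mu\in\cP$ belongs to $\Mmin$ iff there are $Y_k\in\Q$ with
\begin{equation}\label{marg}
\lim_{k\to\infty}\big(\rho(Y_k+Z)-\rho(Y_k)\big)=\rho_\mu(Z)\quad\text{for all }Z\in\Q .
\end{equation}
\end{proposition}

\begin{proof}
Assume \eqref{marg}, and take $\kappa_k\in\Mmin$ satisfying \eqref{incr} with $W=Y_k+\iota$ and $\tau=1$. The right hand side tends to $\lan\mu,\iota+H\ran-\lan\mu,\iota\ran=\lan\mu,H\ran$. So a cluster point $\kappa\in\Mmin$ of the $\kappa_k$ has $D(\kappa,\mu)=0$.

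Conversely let $\mu_k\to\mu$, where $\mu_k$ is exposed by $Y_k\in\Q$. After multiplying $Y_k$ by a large constant we have, by compactness, $\lan\kappa,Y_k\ran\le\rho(Y_k)-k$ for all $\kappa\in\Mmax$ with $D(\kappa,\mu_k)\ge1/k$. Let $Z\in\Q$, and let $\kappa_k$ maximize $\lan\cdot,Y_k+Z\ran$ over $\Mmax$. Then $D(\kappa_k,\mu_k)<1/k$ for $k>2\|Z\|_\infty$, and
\[
\lan\mu_k,Z\ran\le\rho(Y_k+Z)-\rho(Y_k)\le\lan\kappa_k,Z\ran .
\]
Both bounds tend to $\rho_\mu(Z)$.
\end{proof}

We shall also use finite models. Identify $z\in\bbr^n$ with the function equal to $z_i$ on the cell $C_i:=[\frac{i-1}n,\frac in)$, and let $R_n:\bbr^n\to\bbr$ be the restriction of $\rho$. It is the support function of
\[
A_n:=\{w\in\bbr^n: w\cdot z\le R_n(z)\text{ for all }z\in\bbr^n\},
\]
a compact, convex, permutation invariant set of probability vectors. Its subdifferential is $\partial R_n(z)=\{w\in A_n:w\cdot z=R_n(z)\}$. For $\mu\in\cP$ let $w^n(\mu)$ be the nondecreasing probability vector with entries $\lan\mu,\ind_{C_i}\ran$, so that $\lan\mu,z\ran=w^n(\mu)\cdot z$. The following facts are routine; see Kania \cite{Kan} for a systematic treatment of such approximations.

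\begin{lemma}\label{lem:fin}
\begin{itemize}
\item[\rm(a)] For $Y\in\Q$ put $Y^{[n]}(u):=Y(\lfloor nu\rfloor/n)$. Then $\lan\mu,Y^{[n]}\ran\to\lan\mu,Y\ran$ uniformly in $\mu\in\cP$.
\item[\rm(b)] If $\mu\in\Mmax$, then $w^n(\mu)\in A_n$ for all $n$. Otherwise $w^n(\mu)\notin A_n$ for all large $n$.
\item[\rm(c)] If $w\in A_n$ is nondecreasing, then the measure $\kappa$ with $\sigma_\kappa=nw$ lies in $\Mmax$, and $w^n(\kappa)=w$.
\item[\rm(d)] If $w^n(\mu)=w^n(\nu)$, then $D(\mu,\nu)\le1/n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The monotone functions $\alpha\mapsto\avr_\alpha(Y^{[n]})$ converge on $[0,1]$ to the continuous function $\alpha\mapsto\avr_\alpha(Y)$, hence uniformly.

(b) Sorting $z$ increasingly preserves $R_n(z)$ and does not decrease $w^n(\mu)\cdot z$. This gives the first claim. The second follows from (a), applied to a $Y$ with $\lan\mu,Y\ran>\rho(Y)$.

(c) Let $\bar Y$ be the vector of cell averages of $Y\in\Q$. Averaging does not increase any $\avr_\alpha$, so $\lan\kappa,Y\ran=w\cdot\bar Y\le\rho(\bar Y)\le\rho(Y)$.

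(d) The monotone functions $g_\mu,g_\nu$ take values in $[0,1]$ and agree at $1/n,2/n,\dots,1$.
\end{proof}

\section{Uniqueness for smooth risk measures}\label{sec:smooth}

\begin{definition}\label{def:smooth}
We call $\rho$ \emph{smooth} if, for every $n$, the function $R_n$ is differentiable at each $z\in\bbr^n$ with $R_n(z)<\max_iz_i$.
\end{definition}

This holds, for instance, if $\rho$ is G\^ateaux differentiable at all nonconstant random variables. We write $\bd\Mmax$ for the boundary of $\Mmax$ in the space $\cP$. The next two lemmas show that, for any $\rho$, each boundary point is a limit of measures which attain the supremum in \eqref{kus} at a nonconstant step function.

\begin{lemma}\label{lem:exit}
Let $\mu\in\Mmax$ and $\nu\in\cP\setminus\Mmax$. For all large $n$ there are $s\in[0,1)$ and a nondecreasing $z\in\bbr^n$ with $z_1=0$, $z_n=1$, such that $w^n((1-s)\mu+s\nu)\in\partial R_n(z)$.
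\end{lemma}

\begin{proof}
Put $w(s):=w^n((1-s)\mu+s\nu)$. By Lemma~\ref{lem:fin}(b), $w(0)\in A_n$ and $w(1)\notin A_n$ for large $n$. Let $s<1$ be the largest parameter with $w(s)\in A_n$. For $s'>s$ there is $z'$ with $w(s')\cdot z'>R_n(z')$. As $w(s')$ is a nondecreasing probability vector, $z'$ is not constant and may be taken nondecreasing. By translation and scaling we may assume $z'_1=0$ and $z'_n=1$. A cluster point $z$ of the $z'$ as $s'\downarrow s$ satisfies $w(s)\cdot z\ge R_n(z)$.
\end{proof}

\begin{lemma}\label{lem:bd}
Let $\mu\in\bd\Mmax$. There are $n_k\to\infty$ and nondecreasing vectors $z^k,w^k\in\bbr^{n_k}$ with $R_{n_k}(z^k)<\max_i z^k_i$ and $w^k\in\partial R_{n_k}(z^k)$, such that the measures $\kappa_k$ with $\sigma_{\kappa_k}=n_kw^k$ converge to $\mu$.
\end{lemma}

\begin{proof}
Given $\e>0$, choose $\nu\notin\Mmax$ with $D(\mu,\nu)<\e$. Choose $\eta\in(0,\e)$ so small that $(1-\eta)\nu+\eta\delta_0\notin\Mmax$. Apply Lemma~\ref{lem:exit} to $(1-\eta)\mu+\eta\delta_0$ and $(1-\eta)\nu+\eta\delta_0$, with $n>1/\e$. We obtain $z$ and a nondecreasing $w\in\partial R_n(z)$ with $w_1\ge\eta/n$. Thus $R_n(z)=w\cdot z<1=\max_iz_i$. By Lemma~\ref{lem:fin}(c),(d), the measure with spectral function $nw$ is within $3\e$ of $\mu$.
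\end{proof}

For $\e\in(0,1)$ consider the risk measure
\[
\TV_\e(Z):=(1-\e)\,\avr_\e(Z)+\e\,\esssup Z .
\]
It is the supremum of $\bbe_Q[Z]$ over all $Q\ll P$ within total variation distance $\e$ of $P$. Its distortion function is $\min\{t+\e,1\}$.

\begin{theorem}\label{th:bd}
Let $\rho\in\R_\infty$, $\rho\ne\esssup$.
\begin{itemize}
\item[\rm(i)] We have $\Mmin\subset\bd\Mmax$, with equality if $\rho$ is smooth.
\item[\rm(ii)] We have $\bd\Mmax=\Mmax$ iff there is no $\e\in(0,1)$ with $\TV_\e\le\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $\delta_1\notin\Mmax$, the segment from any $\mu\in\Mmax$ to $\delta_1$ contains a point $\nu\in\bd\Mmax$, and $\rho_\nu\ge\rho_\mu$. So $\bd\Mmax$ is a closed Kusuoka set, and it contains $\Mmin$.

Now let $\rho$ be smooth and $\mu\in\bd\Mmax$. Take $z^k,w^k,\kappa_k$ from Lemma~\ref{lem:bd}, and choose $\kappa_k'\in\Mmin$ with $\lan\kappa'_k,z^k\ran=\rho(z^k)$. Then $w^{n_k}(\kappa'_k)\in\partial R_{n_k}(z^k)=\{w^k\}$. By Lemma~\ref{lem:fin}(d), $D(\kappa_k',\kappa_k)\le1/n_k$. Hence $\kappa'_k\to\mu$ and $\mu\in\Mmin$.

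(ii) Suppose $\TV_\e\le\rho$, and let $D(\mu,\delta_0)\le\e/2$. The supremum of the nonnegative concave function $g_\mu(t)-t$ is at most twice its integral. So $g_\mu(t)\le\min\{t+\e,1\}$, and $\mu\in\Mmax$. Thus $\delta_0$ is an interior point of $\Mmax$.

Conversely, let $\mu$ be an interior point. Define $\nu$ by $g_\nu:=\min\{g_\mu+\e,1\}$. Then $D(\mu,\nu)\le\e$, so $\nu\in\Mmax$ for small $\e$, and $\TV_\e\le\rho_\nu\le\rho$.
\end{proof}

\begin{cor}\label{cor:smooth}
A smooth $\rho\in\R_\infty$ has exactly one closed Kusuoka set iff it dominates no $\TV_\e$. In particular, every smooth $\rho\in\R_p$ with $p<\infty$ has exactly one closed Kusuoka set.
\end{cor}

\begin{proof}
The essential supremum dominates $\TV_\e$ and has the Kusuoka sets $\{\delta_1\}$ and $\cP$. All other cases are covered by Theorem~\ref{th:bd}. For $p<\infty$ no measure in $\Mmax$ has mass at $1$, so $\rho$ dominates no $\TV_\e$.
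\end{proof}

For $p<\infty$ one can say more. The step functions in Lemma~\ref{lem:bd} can then be chosen to attain their maximum on a rare event.

\begin{lemma}\label{lem:rare}
Let $\rho\in\R_p$, $p<\infty$, $\rho\ne\bbe$. Let $\mu\in\Mmax$ and $\e>0$. There are $n>1/\e$, a nondecreasing $z\in\bbr^n$ and $\kappa\in\Mmax$ with
\[
D(\kappa,\mu)<\e,\qquad\lan\kappa,z\ran=\rho(z),\qquad P(z=\max z)<\e .
\]
\end{lemma}

\begin{proof}
For $\eta,\theta\in(0,1)$ put $\mu':=(1-\eta)\mu+\eta\delta_0$. Apply Lemma~\ref{lem:exit} to $\mu'$ and $(1-\theta)\mu'+\theta\delta_1\notin\Mmax$. This gives $z$ and $s\in[0,\theta]$ with $w:=w^n((1-s)\mu'+s\delta_1)\in\partial R_n(z)$. Let $\kappa\in\Mmax$ have spectral function $nw$. Then $\lan\kappa,z\ran=\rho(z)$ and $D(\kappa,\mu)\le1/n+\eta+\theta$. Moreover
\[
\rho(z)-\bbe[z]=(1-s)(1-\eta)\big(\lan\mu,z\ran-\bbe[z]\big)+s\big(1-\bbe[z]\big),
\]
and since $\bbe[z]\le\lan\mu,z\ran\le\rho(z)$ it follows that
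\[
\eta\big(\rho(z)-\bbe[z]\big)\le\theta\big(1-\bbe[z]\big).
\]
Put $\pi:=P(z=1)$. We can write $z=\sum_jb_j\ind_{[1-t_j,1)}$ with $b_j>0$, $\sum_jb_j=1$ and $\pi\le t_j<1$. By \eqref{gamma},
\[
\rho(z)-\bbe[z]\ge\gamma\sum_jb_jt_j(1-t_j)\ge\gamma\pi\big(1-\bbe[z]\big).
\]
As $\bbe[z]<1$, we get $\pi\le\theta/(\gamma\eta)$. It remains to choose first $\eta$ small, then $\theta$ small, and then $n$ large.
\end{proof}

Write $F_\mu(\alpha):=\mu([0,\alpha])$, and $\mu\preceq\nu$ if $F_\mu\ge F_\nu$ (first order stochastic dominance). It is shown in \cite{PS} that dominated measures may be deleted from a closed Kusuoka set. By part (ii) of the next theorem, if we start from $\Mmax$, then taking the closure restores everything that was deleted.

\begin{theorem}\label{th:rare}
Let $\rho\in\R_p$, $p<\infty$.
\begin{itemize}
\item[\rm(i)] Suppose there is $\delta>0$ such that every $R_n$ is differentiable at each $z$ with $P(z=\max z)<\delta$. Then $\Mmin=\Mmax$.
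\item[\rm(ii)] Without any differentiability assumption, the $\preceq$-maximal elements of $\Mmax$ are dense in $\Mmax$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\rho=\bbe$, then $\Mmax=\{\delta_0\}$. Otherwise let $\mu\in\Mmax$ and $\e\in(0,1)$, and take $n,z,\kappa$ from Lemma~\ref{lem:rare}.

(i) Let $\e<\delta$, and choose $\kappa'\in\Mmin$ with $\lan\kappa',z\ran=\rho(z)$. Then $w^n(\kappa')=\nabla R_n(z)=w^n(\kappa)$, so $D(\kappa',\mu)<2\e$.

(ii) Let $\kappa'$ have the largest mean in the compact set $\{\nu\in\Mmax:\kappa\preceq\nu\}$. Then $\kappa'$ is $\preceq$-maximal in $\Mmax$. The function $a(\alpha):=\avr_\alpha(z)$ is Lipschitz and nondecreasing, and $a'>0$ a.e.\ on $[0,1-\e]$. Integration by parts gives
\[
0\ge\lan\kappa',z\ran-\lan\kappa,z\ran=\int_0^1(F_\kappa-F_{\kappa'})\,a'\,d\alpha .
\]
Hence $F_\kappa=F_{\kappa'}$ a.e.\ on $[0,1-\e]$. Since $g_{\kappa'}\ge g_\kappa$ and $\avr_\alpha(\iota)=(1+\alpha)/2$,
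\[
D(\kappa',\kappa)=\lan\kappa',\iota\ran-\lan\kappa,\iota\ran=\frac12\int_0^1(F_\kappa-F_{\kappa'})\,d\alpha\le\frac\e2 .
\]
So again $D(\kappa',\mu)<2\e$.
\end{proof}

\section{Stability of Kusuoka sets}\label{sec:stab}

In this section $p\in[1,\infty)$, and no smoothness is assumed. The set $\R_p$ is complete in the metric
\[
d_p(\rho,\rho'):=\sup\{|\rho(Z)-\rho'(Z)|:\|Z\|_p\le1\},
\]
since the defining properties pass to pointwise limits. Closed subsets of $\cP$ are compared in the Hausdorff metric induced by $D$. We write $\rho\vee\rho'$ for the pointwise maximum.

The first lemma adds to $\rho$ one measure which is close to a prescribed $\mu\in\Mmax$ but has a heavier tail. The second shows that all sufficiently close risk measures then need a measure near the added one.

\begin{lemma}\label{lem:add}
Let $\rho\in\R_p$, $\mu\in\Mmax(\rho)$ and $r,\e,\delta\in(0,1]$. There is $\nu\in\cP$ with
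\[
D(\nu,\mu)<r,\qquad\rho_\nu\in\R_p,\qquad d_p(\rho\vee\rho_\nu,\rho)=\e .
\]
If $\rho\ne\bbe$, we can also achieve $\rho_\nu(Z)\le\rho(Z)$ for all bounded $Z$ with $P(Z=\esssup Z)\ge\delta$.
\end{lemma}

\begin{proof}
Put $c:=\gamma\delta$ with $\gamma$ from \eqref{gamma}, or $c:=1$ if $\rho=\bbe$. For $\beta\in(0,1)$ and $s\in[0,r]$ let
\[
\lambda:=(1-c)\delta_0+c\,\delta_\beta,\qquad\nu_s:=(1-s)\mu+s\lambda .
\]
Then $D(\nu_s,\mu)<r$ and $\rho_{\nu_s}\in\R_p$. The function $s\mapsto d_p(\rho\vee\rho_{\nu_s},\rho)$ is continuous and vanishes at $0$. Testing with $\ind_{[\beta,1)}$ shows that its value at $s=r$ is at least $rc(1-\beta)^{-1/p}-L$, where $L$ is the Lipschitz constant of $\rho$. For $\beta$ near $1$ this exceeds $\e$, so the value $\e$ is attained.

Let $\rho\ne\bbe$. For $t\ge\delta$ we have $g_\lambda(t)\le t+c(1-t)\le g_{\mu_0}(t)$. If $Y\in\Q$ is constant on $[1-\delta,1)$, then \eqref{pair} gives $\rho_\lambda(Y)\le\rho_{\mu_0}(Y)\le\rho(Y)$. Hence $\rho_{\nu_s}(Y)\le\rho(Y)$.
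\end{proof}

\begin{lemma}\label{lem:keep}
Let $\rho,\rho_\nu\in\R_p$, $\rho':=\rho\vee\rho_\nu$ and $\e:=d_p(\rho',\rho)\in(0,1]$. Then
\[
\dist\big(\nu,\Mmin(\varrho)\big)\le\frac{16}{\e}\,d_p(\varrho,\rho')\qquad\text{for all }\varrho\in\R_p .
\]
\end{lemma}

\begin{proof}
There is $Y\in\Q$ with $\|Y\|_p\le1$ and $\rho_\nu(Y)>\rho(Y)+\e/2$. Put $\tau:=\e/4$ and $W:=Y+\tau\iota$. For $H\in\cH$ we have $0\le\iota+H\le2$. Therefore $\|W+\tau H\|_p\le2$ and
\[
\rho(W+\tau H)\le\rho(Y)+2\tau<\rho_\nu(Y)\le\rho_\nu(W+\tau H).
\]
Thus $\rho'(W+\tau H)=\lan\nu,W+\tau H\ran$. By \eqref{incr}, some $\kappa\in\Mmin(\varrho)$ satisfies
\[
\tau\lan\kappa,H\ran\le\varrho(W+\tau H)-\varrho(W)\le\tau\lan\nu,H\ran+4\,d_p(\varrho,\rho')
\]
for all $H\in\cH$. That is, $D(\kappa,\nu)\le4\,d_p(\varrho,\rho')/\tau$.
\end{proof}

\begin{theorem}\label{th:lim}
Let $\rho\in\R_p$, $p<\infty$. A nonempty closed set $\cM\subset\cP$ is a Kusuoka set of $\rho$ iff there are $\varrho_k\in\R_p$ with
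\[
d_p(\varrho_k,\rho)\to0\qquad\text{and}\qquad\Mmin(\varrho_k)\to\cM .
\]
In that case $\varrho_k$ can be chosen to agree with $\rho$ at all bounded $Z$ with $P(Z=\esssup Z)\ge1/k$.
\end{theorem}

\begin{proof}
Suppose such $\varrho_k$ exist, and let $Y\in\Q$. Since $\lan\cdot,Y\ran$ is uniformly continuous on $\cP$, we get $\rho(Y)=\lim_k\varrho_k(Y)=\max_{\mu\in\cM}\lan\mu,Y\ran$.

Conversely, let $\cM$ be a closed Kusuoka set. If $\rho=\bbe$, take $\varrho_k=\rho$. Otherwise fix $k\ge2$, put $\theta:=1/k$, and let $\mu_1,\dots,\mu_N\in\cM$ be a $\theta$-net of $\cM$. Starting from $\rho^{(0)}:=\rho$, define
\[
\rho^{(j)}:=\rho^{(j-1)}\vee\rho_{\nu_j},\qquad j=1,\dots,N .
\]
Here $\nu_j$ is given by Lemma~\ref{lem:add} for $\rho^{(j-1)}$ and $\mu_j\in\Mmax(\rho^{(j-1)})$, with $r=\delta=\theta$ and $\e=\theta^j$. Put $\varrho_k:=\rho^{(N)}$. It agrees with $\rho$ at the stated $Z$, and
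\[
d_p(\varrho_k,\rho^{(j)})\le\sum_{l>j}\theta^l\le2\theta^{j+1},\qquad j=0,\dots,N .
\]
In particular $d_p(\varrho_k,\rho)\le2\theta$. Lemma~\ref{lem:keep} gives $\dist(\nu_j,\Mmin(\varrho_k))\le32\theta$. So every point of $\cM$ is within $34\theta$ of $\Mmin(\varrho_k)$. On the other hand, $\cM\cup\{\nu_1,\dots,\nu_N\}$ is a closed Kusuoka set of $\varrho_k$ and thus contains $\Mmin(\varrho_k)$. So every point of $\Mmin(\varrho_k)$ is within $\theta$ of $\cM$.
\end{proof}

For example, the minimal set of $\avr_\alpha$, $0<\alpha<1$, is $\{\delta_\alpha\}$. Yet an arbitrarily small perturbation, invisible on a given number of equally likely scenarios, makes the minimal set nearly fill $\Mmax(\avr_\alpha)$.

\begin{theorem}\label{th:char}
For $\rho\in\R_p$, $p<\infty$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] The risk measure $\rho$ has exactly one closed Kusuoka set.
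\item[\rm(ii)] Every $\rho_\mu\le\rho$ is a limit of comonotone increments of $\rho$, as in \eqref{marg}.
\item[\rm(iii)] The map $\varrho\mapsto\Mmin(\varrho)$ on $(\R_p,d_p)$ is continuous at $\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{pr:incr} shows that (i) and (ii) are equivalent. Assume (i) and let $\varrho_k\to\rho$. The nonempty closed subsets of $\cP$ form a compact space. By Theorem~\ref{th:lim} every cluster point of $\Mmin(\varrho_k)$ is a closed Kusuoka set of $\rho$, hence equal to $\Mmin(\rho)$. This proves (iii). Conversely, (iii) and Theorem~\ref{th:lim} with $\cM=\Mmax(\rho)$ give $\Mmin(\rho)=\Mmax(\rho)$.
\end{proof}

We call $B\subset\R_p$ \emph{porous} if there is $c>0$ with the following property: for all $\rho\in B$ and $\e\in(0,1]$, some open ball of radius $c\e$, with center within $\e$ of $\rho$, misses $B$. Such a set is nowhere dense. A countable union of porous sets is called \emph{$\sigma$-porous}.

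\begin{theorem}\label{th:gen}
For $p<\infty$, the risk measures with more than one closed Kusuoka set form a $\sigma$-porous subset of $(\R_p,d_p)$. In particular, those with exactly one form a dense residual set.
\end{theorem}

\begin{proof}
For $\lambda$ in a countable dense subset of $\cP$ and rational $r\in(0,1)$, let
\[
B_{\lambda,r}:=\{\rho\in\R_p:\dist(\lambda,\Mmax(\rho))<r,\ \dist(\lambda,\Mmin(\rho))>3r\}.
\]
The union of these sets consists of all $\rho$ with $\Mmin(\rho)\ne\Mmax(\rho)$. Let $\rho\in B_{\lambda,r}$ and $\e\in(0,1]$. By Lemma~\ref{lem:add} there is $\nu$ with $D(\nu,\lambda)<2r$ such that $\rho':=\rho\vee\rho_\nu$ has distance $\e$ from $\rho$. If $d_p(\varrho,\rho')<r\e/16$, then Lemma~\ref{lem:keep} gives $\dist(\lambda,\Mmin(\varrho))<3r$, so $\varrho\notin B_{\lambda,r}$. Thus $B_{\lambda,r}$ is porous. The last assertion follows from Baire's theorem.
\end{proof}

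\section{Examples}\label{sec:ex}

We first treat a family in which the minimal set can be found with or without smoothness. Then we return to the examples of \cite{PS}.

\subsection{Divergence risk measures}

Let $\phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite on $(0,\infty)$, with $\phi(1)=0$. Put $a:=\phi(0)$ and $b:=\lim_{x\to\infty}\phi(x)/x$. For $0<c<a+b$ consider (cf.~\cite{AJ})
\begin{equation}\label{div}
\rho(Z):=\sup\{\bbe[\zeta Z]:\zeta\ge0,\ \bbe[\zeta]=1,\ \bbe[\phi(\zeta)]\le c\},\qquad Z\in L_\infty .
\end{equation}
Let $V$ be the closed set which remains of $[0,\infty)$ after removing all open subintervals of $(0,\infty)$ on which $\phi$ is affine. We use the convention $\infty\cdot0=0$.

\begin{theorem}\label{th:div}
The risk measure \eqref{div} has
\begin{align*}
\Mmax&=\Big\{\mu\in\cP:\int_0^1\phi(\sigma_\mu)\,du+b\,\mu(\{1\})\le c\Big\},\\
\Mmin&=\{\mu\in\bd\Mmax:\sigma_\mu\text{ takes all its values in }V\},
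\end{align*}
and $\bd\Mmax=\Mmax$ iff $a+b=\infty$. It has exactly one closed Kusuoka set iff $\phi$ is strictly convex on $(0,\infty)$ and $a+b=\infty$.
\end{theorem}

\begin{proof}
\emph{The maximal set.} By Jensen's inequality, $A_n$ is the set of probability vectors with
\begin{equation}\label{budget}
\frac1n\sum_{i=1}^n\phi(nw_i)\le c .
\end{equation}
Let $I_n(\mu)$ be the left hand side at $w=w^n(\mu)$, and put $I(\mu):=\int\phi(\sigma_\mu)\,du+b\,\mu(\{1\})$. Jensen's inequality and $\phi(x+y)\le\phi(x)+by$ give $I_n\le I$. Also $\liminf I_n\ge I$. To see this, apply Fatou's lemma to the first $n-1$ terms, and note that the last term tends to $b\,\mu(\{1\})$ if $\mu(\{1\})>0$. By Lemma~\ref{lem:fin}(b), $\Mmax=\{I\le c\}$.

As $I(\delta_1)=a+b>c$, Theorem~\ref{th:bd} applies. The mixing measure of $\TV_\e$ has spectral function $\ind_{[\e,1)}$ and mass $\e$ at $1$, so its value of $I$ is $\e(a+b)$. Hence $\bd\Mmax=\Mmax$ iff $a+b=\infty$.

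\smallskip
\emph{Upper bound for the minimal set.} Let $\cM$ be the set of $\mu\in\Mmax$ with $\sigma_\mu\in V$ a.e., or equivalently, by right continuity, everywhere. This set is closed. In view of Theorem~\ref{th:bd}(i), the inclusion $\Mmin\subset\cM\cap\bd\Mmax$ follows once $\cM$ is shown to be a Kusuoka set.

Let $Y\in\Q$. The maximum of $w\cdot Y^{[n]}$ over $A_n$ is attained at a nondecreasing extreme point $w$. Let $\kappa_n\in\Mmax$ have spectral function $nw$. A component $J$ of $[0,\infty)\setminus V$ contains at most one coordinate of $nw$. Otherwise we could move a little mass between two coordinates, in either direction, without changing the sum in \eqref{budget}. Thus $P(\sigma_{\kappa_n}\in J)\le1/n$. Let $\kappa$ be a cluster point of the $\kappa_n$. Since $J$ is open, Fatou's lemma gives $P(\sigma_\kappa\in J)=0$. There are countably many components, so $\kappa\in\cM$. By Lemma~\ref{lem:fin}(a), $\lan\kappa,Y\ran=\rho(Y)$.

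\smallskip
\emph{Lower bound for the minimal set.} Let $\mu\in\cM\cap\bd\Mmax$, and fix a continuity point $u\in(0,1)$ of $\sigma_\mu$. Take $n,z,w,\kappa$ from Lemma~\ref{lem:bd}, with the index $k$ suppressed, and put $x:=nw$. The set $\partial R_n(z)$ may now be large, and we shall perturb $z$ to select a point of it near $w$.

Every $v\in\partial R_n(z)$ satisfies \eqref{budget} with equality. Indeed $v\cdot z<z_n$, so otherwise a small step from $v$ towards the last unit vector would stay in $A_n$ and increase $v\cdot z$. As $\partial R_n(z)$ is convex, $\phi$ is therefore affine on each of the compact intervals
\[
J_i:=\{nv_i:v\in\partial R_n(z)\},\qquad i=1,\dots,n .
\]
So the interior of $J_i$ misses $V$. Moreover $x_i\in J_i$, and by symmetry $J_i=J_j$ if $z_i=z_j$.

Let $m$ be the index with $u\in C_m$. For $i\le m$ let $e_i$ be the endpoint of $J_i$ nearest to $x_i$, taking the lower one in case of a tie. Then $|e_i-x_i|\le\dist(x_i,V)$. Put $f_i:=-1$ if $e_i$ is the lower endpoint, and $f_i:=1$ otherwise. For $i>m$, put $f_i:=1$ and $e_i:=e_m$ if $z_i=z_m$ and $f_m=1$; in this case $|e_i-x_i|\le|e_m-x_m|$. For the other $i>m$ put $f_i:=0$.

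Since $x$ is nondecreasing, $f$ is nondecreasing on each level set of $z$. Hence $z+tf\in\Q$ for small $t>0$. Choose $\kappa'_t\in\Mmin$ attaining $\rho(z+tf)$. From $\lan\kappa'_t,z\ran\le\rho(z)=w\cdot z$ we get $\lan\kappa'_t,f\ran\ge w\cdot f$. Let $\kappa'\in\Mmin$ be a cluster point as $t\downarrow0$, and put $x':=nw^n(\kappa')$. Then $w^n(\kappa')\in\partial R_n(z)$, so $x'_i\in J_i$, and $f\cdot x'\ge f\cdot x$. If $f_i\ne0$, then $f_i(e_i-y)=|e_i-y|$ for all $y\in J_i$. It follows that
\[
\sum_{f_i\ne0}|e_i-x'_i|\le\sum_{f_i\ne0}|e_i-x_i|,
\]
and consequently
\[
\Delta:=\frac1n\sum_{i\le m}|x_i'-x_i|\le\frac2n\sum_{i\le m}\dist(x_i,V)+2\dist(x_m,V).
\]

Now let $k\to\infty$. We have $x=\sigma_\kappa\to\sigma_\mu$ a.e., and $x_i\le x_m\to\sigma_\mu(u)$ for $i\le m$. Since $\sigma_\mu$ takes its values in $V$, bounded convergence gives $\Delta\to0$. At the points $1-i/n$, $0\le i\le m$, the monotone functions $g_{\kappa'}$ and $g_\kappa$ differ by at most $\Delta$. Hence $D(\kappa',\kappa)\le\Delta+1/n+(1-u)$, and in the limit $\dist(\mu,\Mmin)\le1-u$. Letting $u\uparrow1$ we obtain $\mu\in\Mmin$.

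\smallskip
\emph{Uniqueness.} If $\phi$ is strictly convex, then $V=[0,\infty)$ and $\Mmin=\bd\Mmax$. If not, pick $y\in(0,\infty)\setminus V$. For small $t>0$, the density equal to $y$ on a set of probability $t$, and constant elsewhere, is feasible in \eqref{div}. Its nondecreasing rearrangement is the spectral function of a measure in $\Mmax\setminus\Mmin$.
\end{proof}

\begin{remark}
Consider the power divergences
\[
\phi(x)=\frac{x^s-1-s(x-1)}{s(s-1)},\qquad s\in\bbr,
\]
defined by continuity at $s=0$ and $s=1$. By Theorem~\ref{th:div} the closed Kusuoka set is unique iff $s\notin(0,1)$. So it is unique for the Entropic Value-at-Risk of \cite{AJ} ($s=1$) and for the Burg entropy ($s=0$), and it is not unique for the Hellinger distance ($s=1/2$).
\end{remark}

\subsection{Higher order measures and semideviations}

\begin{cor}\label{cor:ex}
Let $1<p<\infty$, $c>1$ and $\lambda\in[0,1]$. Each of the risk measures
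\[
\inf_{t\in\bbr}\big\{t+c\,\|(Z-t)_+\|_p\big\}\qquad\text{and}\qquad\bbe[Z]+\lambda\,\|(Z-\bbe[Z])_+\|_p
\]
has exactly one closed Kusuoka set. For the first it is the set of all $\mu\in\cP$ with $\mu(\{1\})=0$ and $\|\sigma_\mu\|_q\le c$, where $1/p+1/q=1$.
\end{cor}

\begin{proof}
The first risk measure is the supremum of $\bbe[\zeta Z]$ over all densities with $\|\zeta\|_q\le c$ \cite{DPR}. So Theorem~\ref{th:div} applies, with $\phi(x)=x^q-1-q(x-1)$ and radius $c^q-1$. For the second, $R_n$ is differentiable at every nonconstant $z$, and Corollary~\ref{cor:smooth} applies.
\end{proof}

\begin{remark}
In \cite{PS} the minimal representation of the higher order measure is stated with the constraint $\|\sigma_\mu\|_q=c$. That is a Kusuoka set, but it is not closed, and by Corollary~\ref{cor:ex} its closure is the whole ball. In particular the minimal closed set contains $\delta_0$, which is dominated by every other measure. The statement in \cite{PS} that minimal representations consist of nondominated measures should thus be read as a statement about the exposed measures.
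\end{remark}

\begin{remark}
The assumption $p>1$ is needed. For $p=1$ the first risk measure is $\avr_{1-1/c}$. The second has the closed Kusuoka set $\{(1-\lambda t)\delta_0+\lambda t\,\delta_{1-t}:t\in[0,1]\}$ \cite{Sha,PS}. For $\lambda>0$ this set is not convex, so it differs from $\Mmax$.
\end{remark}

\begin{remark}
Smoothness is not necessary for uniqueness. Let $\rho$ be the average of $\bbe$ and the higher order measure with $p>1$. If $P(z=\max z)<c^{-p}$, then by H\"older's inequality no density with $\|\zeta\|_q\le c$ is concentrated on $\{z=\max z\}$. So all optimal densities have norm $c$, and by strict convexity there is only one. Hence Theorem~\ref{th:rare}(i) applies. Now let $z$ be the indicator of a union of at least two cells, of total probability in $(c^{-p},1)$. Then there are many optimal densities and $\rho(z)<1$, so $\rho$ is not smooth.
\end{remark}

\section{Conclusion}\label{sec:con}

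We have compared the smallest and the largest closed Kusuoka set of a law invariant coherent risk measure on the standard nonatomic space. For a smooth risk measure they coincide unless it dominates a total variation risk measure. On $L_p$ with $p<\infty$ they coincide for all smooth risk measures, and for all risk measures outside a $\sigma$-porous set. In these cases every Kusuoka set is dense in the largest one.

Where the two sets differ, as for the Average Value-at-Risk or the absolute semideviation, the minimal representation is smaller but unstable. On $L_p$ with $p<\infty$, arbitrarily small changes of the risk measure bring the minimal set close to any prescribed closed Kusuoka set.

\end{document}
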